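\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{teor}{Theorem}[section]
\newtheorem{prop}[teor]{Proposition}
\newtheorem{lema}[teor]{Lemma}
\newtheorem{coro}[teor]{Corollary}
\newtheorem{assump}[teor]{Assumption}
\theoremstyle{definition}
\newtheorem{rem}[teor]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\uno}{\mathbf{1}}
\newcommand{\der}{\mathrm{d}}
\newcommand{\ex}{\mathrm{e}}
\newcommand{\eq}{\mathbf{e}_q}
\newcommand{\oX}{\overline{X}}
\newcommand{\uX}{\underline{X}}
\newcommand{\og}{\overline{g}}
\newcommand{\ug}{\underline{g}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\Var}{Var}
\allowdisplaybreaks

\title{\bf On the Price of a Small Fixed Transaction Cost\\ in the Bailout Dividend Problem\\ with Periodic Dividend Payments}
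\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We find the value lost to a small fixed transaction cost $\alpha$ in the bailout dividend problem for a L\'evy surplus with two-sided jumps. The surplus is integrable, is regular for the upper half-line, and has a Gaussian part or a L\'evy density. For almost every cost of capital at which the frictionless barrier is positive, the loss is asymptotic to the value of an explicit one-dimensional minimization. It is of order $\alpha^{2/3}$ if and only if the surplus creeps upwards, and every exponent in $[2/3,1)$ occurs. Under a smoothness condition on the law of the infimum, the same formula holds when dividends are restricted to renewal dates (Poisson, Erlang or equally spaced, for example) and the cost and the mesh of the dates vanish at arbitrary relative speeds. For Poisson dates we then locate the transition from a linear loss to the continuous-time law. For processes that creep upwards we compute this transition in closed form.
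\end{abstract}

\section{Introduction}

In the bailout version of de Finetti's problem, a company pays dividends out of a random surplus, and its shareholders inject capital at a unit cost $\beta>1$ to keep the surplus non-negative. The expected net present value (NPV) is maximized by reflecting the surplus at zero and at a barrier $b^*$. This was shown by Avram et al.\ \cite{APP} for spectrally negative L\'evy processes and by Noba \cite{Noba} for processes with two-sided jumps.

Reflection usually calls for infinitely many payments, and two remedies have been studied. One is to charge a fixed cost $\alpha$ for each payment \cite{JMP}. The other is to allow payments only at the dates of an independent clock, usually a Poisson process \cite{MNP,NPYY}. Avanzi et al.\ \cite{ALW} combined the two in a model without capital injection. Moreno-Franco and P\'erez \cite{MP} did so for the spectrally negative bailout problem, where they proved that a periodic $(b_1,b_2)$-barrier policy is optimal. Their Lemma 4.3 shows that the optimal value with the cost is equal to the value, without the cost, of a periodic barrier placed at $b_2$. In other words, the cost destroys value only by displacing the barrier.

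This identity gives access to a basic question about these models: how much value does the cost destroy, and how does the answer depend on the surplus and on the clock? We answer it for small costs. Let $X$ be an integrable L\'evy process which is regular for $(0,\infty)$ and has a Gaussian part or a L\'evy density. Let $\beta$ be such that $b^*>0$, and exclude a Lebesgue-null set of values of $\beta$. Write $v_{\alpha,\nu}$ for the value function under the clock $\nu$. Write $S_\nu$ for the largest value of $X$ seen by the clock before an independent exponential time whose rate is the discount rate. Theorem \ref{main} states that, for $0\le x<b^*$,
\begin{equation}\label{intro}
v_{0,\nu}(x)-v_{\alpha,\nu}(x)\sim C\inf_{\Delta>0}\bigg\{\frac{\alpha}{\Pro(S_\nu\le\Delta)}+\frac{\lambda}{2}\Var(S_\nu\mid S_\nu\le\Delta)\bigg\},
\end{equation}
with constants $C,\lambda>0$ that we identify and that do not depend on the clock. When payments are allowed at all times, this holds as $\alpha\downarrow0$. Under an additional smoothness condition (Assumption \ref{A2}), it holds for renewal clocks as $\alpha$ and the mesh tend to zero, with no relation between the two. For completely monotone jump densities the smoothness condition is automatic and the null set is empty.

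Under the respective assumptions, \eqref{intro} has the following consequences. With unrestricted payments, the loss is of order $\alpha^{2/3}$ exactly when $X$ creeps upwards. For a strictly stable surplus with index $\eta\in(1,2)$ and positivity parameter $\varrho$, it is of order $\alpha^{2/(2+\eta\varrho)}$. With a fast Poisson clock, the loss is comparable to the smaller of the unrestricted loss and an explicit linear function of $\alpha$. All processes that creep upwards pass from one regime to the other along the same algebraic curve. We do not treat the case $b^*=0$, and we give no rate of convergence in \eqref{intro}.

That small fixed costs can have a more than linear effect is well known; see \O ksendal et al.\ \cite{OUZ} and Altarovici et al.\ \cite{AMS} for diffusion models. The closest earlier result is due to Framstad \cite{Fra}. For dividend and harvesting problems driven by jump diffusions, he showed under suitable conditions that the loss is at worst of order $\alpha^{2/3}$, and he noted that degenerate cases arise when the frictionless control is purely discontinuous. Rates that depend on the small jumps appear in the work of Rosenbaum and Tankov \cite{RT} on discrete hedging. Wang \cite{Wang} studied fast Poisson clocks for Brownian control without fixed costs. To our knowledge, the exact loss for a surplus that does not creep has not been found before, and neither has the joint limit in the cost and the clock.

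The proof has three steps.
\begin{enumerate}
\item[(1)] For every integrable L\'evy process and every renewal clock, we write the value function as the expectation of a function of a maximum (Theorem \ref{exact}). This extends the identity of \cite{MP} and reduces the loss to a scalar equation. The step is preparatory. It adapts the method of expected suprema of Christensen and Salminen \cite{CSa} and Christensen and Sohr \cite{CSo}, together with pathwise differentiation in the spirit of \cite{Noba}. The form of the optimal policy goes back to Scarf \cite{Scarf}.
\item[(2)] We show that the cost of misplacing a barrier is quadratic, uniformly over fast clocks. Since the band may be much narrower than one step of the observed surplus, convergence of the value functions is not enough here. We prove a local limit theorem for the depth of an excursion (Lemma \ref{llt}) by splitting the path at its infimum.
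\item[(3)] We show that, inside a narrow band, capital injection only multiplies the law of the maximum by a constant (Lemma \ref{local}). What remains has the form of the classical cost formula for an $(s,S)$ inventory policy \cite{VW}, with the ladder heights of the observed surplus as demands.
\end{enumerate}

Section \ref{S2} states the problem, and Section \ref{S3} introduces the assumptions and the constants. Section \ref{S4} solves the problem for a given clock. Section \ref{S5} collects the estimates for fast clocks, and Section \ref{S6} proves the main theorem and its consequences. The longer pathwise arguments are in the appendices.

\section{Formulation of the problem}\label{S2}

Let $X=\{X(t):t\ge0\}$ be a real L\'evy process with $X(0)=0$, Gaussian coefficient $\sigma$ and L\'evy measure $\Pi$. Throughout the paper, $\E|X(1)|<\infty$. We fix a discount rate $q>0$ and a cost of capital $\beta>1$.

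\subsection{Bailout dividend problem with renewal decision times and a fixed cost}

A \emph{clock} is a probability law $\nu$ on $(0,\infty)$. Its \emph{dates} $0=T_0<T_1<\cdots$ are independent of $X$ and have independent spacings of law $\nu$. Its \emph{mesh} is
\[
h(\nu):=\sup\big\{\E[T_1-t\mid T_1>t]:\ t\ge0,\ \Pro(T_1>t)>0\big\}.
\]
For Poisson, Erlang and equally spaced dates, the mesh is the mean spacing. In general, the mean wait from any fixed time to the next date is at most $h(\nu)$.

A strategy is a pair $\pi=(L,R)$ of cumulative dividends and injections. Both processes are non-decreasing, right-continuous, null at $0-$, and adapted to the filtration of $X$ and the dates. The process $L$ increases only at the dates. Given an initial surplus $x\ge0$, the strategy is \emph{admissible} if $U:=x+X-L+R\ge0$ and $\E\int_{[0,\infty)}\ex^{-qt}\der R(t)<\infty$. For $\alpha\ge0$, the value function is
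\[
v_{\alpha,\nu}(x):=\sup_{\pi\text{ admissible}}\E\bigg[\int_{[0,\infty)}\ex^{-qt}\der L(t)-\alpha\sum_{t\ge0}\ex^{-qt}\uno_{\{L(t)>L(t-)\}}-\beta\int_{[0,\infty)}\ex^{-qt}\der R(t)\bigg].
\]
We use the subscript $r$ for the Poisson clock of rate $r$. We use $\nu=\infty$ for the \emph{unrestricted} problem, in which every time is a date and strategies are adapted to $X$. In that problem $L$ must be the sum of its jumps if $\alpha>0$. Our object of study is the \emph{price} of the transaction cost,
\[
\cP_\nu(\alpha):=v_{0,\nu}(x)-v_{\alpha,\nu}(x).
\]

\begin{lema}\label{conv}
For all $\alpha\ge0$ and $x\ge0$, $v_{\alpha,\nu}(x)\to v_{\alpha,\infty}(x)$ as $h(\nu)\to0$.
\end{lema}
\begin{proof}
Conditioning on the dates gives $v_{\alpha,\nu}\le v_{\alpha,\infty}$. Conversely, take an admissible unrestricted strategy, keep its injections, and postpone each dividend to the next date. The surplus can only increase and the discounted fixed costs can only decrease. The expected discounted dividends are finite, because $L\le x+X+R$, and they are multiplied by a factor of at least $1-qh(\nu)$.
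\end{proof}

\subsection{Periodic-classical barrier strategies}

For $0\le b_1\le b_2$, the \emph{periodic $(b_1,b_2)$-barrier strategy} reduces the surplus to $b_1$ at each date at which it exceeds $b_2$. It injects the least capital that keeps the surplus non-negative. Unlike \cite{MP}, we count time zero as a date. This has no effect on our asymptotic results, where the initial surplus lies below the barriers.

\section{Preliminaries}\label{S3}

Let $\eq$ be an exponential time of rate $q$, independent of everything else. Write $\oX$ and $\uX$ for the running supremum and infimum of $X$, and put $I:=-\uX(\eq)$. Both $I$ and $\oX(\eq)$ are integrable. Under $\Pro_x$, the surplus without dividends is
\begin{equation}\label{Y}
Y(t):=x+X(t)+R^0(t)=\max\{x+X(t),\,X(t)-\uX(t)\},\qquad R^0(t):=(-x-\uX(t))^+.
\end{equation}
Define
\[
S_\nu:=\max_{T_n<\eq}X(T_n),\qquad M_\nu:=\max_{T_n<\eq}Y(T_n),\qquad F_\nu(z):=\Pro(S_\nu\le z).
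\]
For $\nu=\infty$ the maxima are replaced by suprema over $[0,\eq)$. Note that $F_\nu(z)\ge F_\infty(z)>0$ for $z>0$.

We will use two consequences of the strong Markov property, valid also for $\nu=\infty$. Restarting at the first date above $z$ gives
\begin{equation}\label{subadd}
F_\nu(z+z')\le F_\nu(z)+F_\nu(z').
\end{equation}
Next, let $f\ge0$ be continuous and vanish outside $[a_0,a_1]$. Restarting at the first date at or above $a_0$ gives
\begin{equation}\label{restart}
\sup_{a\ge0}\E_af(M_\nu)=\max_{a\in[a_0,a_1]}\E_af(M_\nu),\qquad \sup_{a\in\R}\E f(a+S_\nu)=\max_{a\in[a_0,a_1]}\E f(a+S_\nu).
\end{equation}

\begin{lema}\label{theta}
For $\delta>0$, let $\Theta_\nu(\delta):=\sup_{s\in\R}\E\big(\delta^2-(S_\nu-s)^2\big)^+$. The supremum is attained in $[-\delta,\delta]$. The function $\Theta_\nu(\delta)/\delta^2$ is continuous and non-decreasing, and
\begin{gather}
\tfrac34\delta^2F_\nu(\delta)\le\Theta_\nu(\delta)\le2\delta^2F_\nu(\delta),\label{th1}\\
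\Theta_\nu(\delta)=\sup_{\Delta>0}F_\nu(\Delta)\big[\delta^2-\Var(S_\nu\mid S_\nu\le\Delta)\big].\label{th2}
\end{gather}
\end{lema}
\begin{proof}
The first claim follows from \eqref{restart}, and continuity and monotonicity are then clear. The choice $s=\delta/2$ gives the lower bound in \eqref{th1}. The upper bound follows from $\Theta_\nu(\delta)\le\delta^2F_\nu(2\delta)$ and \eqref{subadd}. The expression under the supremum in \eqref{th2} is $\max_s\E[\delta^2-(S_\nu-s)^2;S_\nu\le\Delta]$, which is at most $\Theta_\nu(\delta)$. Equality holds for $\Delta=s+\delta$, where $s\in(-\delta,\delta]$ attains $\Theta_\nu(\delta)$.
\end{proof}

\subsection{The problem without frictions}

The following assumption is in force in this subsection, in Sections \ref{S5} and \ref{S6}, and in the appendices.

\begin{assump}\label{A1}
The point $0$ is regular for $(0,\infty)$. Moreover, $\sigma>0$ or $\Pi$ is absolutely continuous.
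\end{assump}

Regularity holds for all processes of unbounded variation and for those of bounded variation with positive drift. The next assumption is needed only for the joint limit, and we mention it whenever it is used.

\begin{assump}\label{A2}
On $(0,\infty)$, the law of $I$ has a continuously differentiable density $k$ which is bounded on $[1,\infty)$.
\end{assump}

\begin{rem}\label{examples}
Suppose that $\Pi$ has a density which is a completely monotone function of $|z|$ on each half-line. By a theorem of Rogers \cite{Rog} (see also \cite{Kwa}), $I$ is then a mixture of exponential laws, possibly with an atom at zero. So Assumption \ref{A2} holds with $k$ non-increasing. This covers Brownian motion and the stable, CGMY, normal inverse Gaussian and hyperexponential models. The same conclusion holds for spectrally positive processes, for which $I$ is exponential. Assumption \ref{A2} also holds for spectrally negative processes with $\sigma>0$, whose scale functions are twice continuously differentiable \cite{CKS}.
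\end{rem}

For $y>0$, consider the first drawdown larger than $y$ and the recovery from it:
\[
\theta(y):=\inf\{t:\oX(t)-X(t)>y\},\qquad \zeta(y):=\inf\{t>\theta(y):X(t)>\oX(\theta(y))\}.
\]
Let $\og$ be the a.s.\ unique time at which $X$ reaches its supremum over $[0,\eq]$, as a value or as a left limit. Let $\Gamma:=\sup\{X(t)-X(s):\og\le s\le t\le\eq\}$ be the largest rise after that time. Define
\[
H(y):=\Pro(\theta(y)<\eq),\quad Q(y):=\Pro(\zeta(y)\ge\eq),\quad c(y):=\Pro(\Gamma\le y),\quad \phi(y):=\frac{\beta H(y)-1}{Q(y)}.
\]
The functions $Q$ and $c$ are positive, because $\eq$ can be arbitrarily small. As in \cite{APP,Noba}, the frictionless barrier is given by $\beta H(b^*)=1$, and it is positive when $\beta H(0+)>1$. If $X$ has unbounded variation, then $H(0+)=1$ and this holds for every $\beta>1$.

We call $\beta$ \emph{non-degenerate} if there is $b^*>0$ such that $\beta H(b^*)=1$ and $H$ has a finite non-zero derivative at $b^*$. Such a point is unique, since $H$ is monotone. The next lemma is proved in Appendices \ref{AppA} and \ref{AppC}.

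\begin{lema}\label{nondeg}
\begin{enumerate}
\item[(i)] The function $H$ is absolutely continuous on $(0,\infty)$, and Lebesgue-almost every $\beta$ with $\beta H(0+)>1$ is non-degenerate.
\item[(ii)] If Assumption \ref{A2} holds with $k$ non-increasing, then every $\beta$ with $\beta H(0+)>1$ is non-degenerate.
\end{enumerate}
\end{lema}

For non-degenerate $\beta$ and $0\le x<b^*$, we define the positive constants
\begin{equation}\label{const}
\lambda:=-\frac{\beta H'(b^*)}{Q(b^*)},\qquad c^*:=c(b^*),\qquad C:=\frac{\Pro_x(M_\infty>b^*)}{c^*}.
\end{equation}

\section{Solution of the problem for a given clock}\label{S4}

In this section $X$ is any integrable L\'evy process and $\nu\ne\infty$ is any clock. We write $S$, $M$ and $F$ without the subscript.

\subsection{Expression of the expected NPV}

Let $\rho_0=0$, and let $\rho_{j+1}$ be the first date after $\rho_j$ at which $X>X(\rho_j)$. These are the \emph{record dates} of $X$, and those of $Y$ are defined in the same way. Put $\rho:=\rho_1$, and let
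\[
D:=-\inf\{X(t):t<\rho\wedge\eq\}
\]
be the depth of the first excursion. Then $F(0)=\Pro(\rho\ge\eq)>0$. For $y\ge0$, define
\begin{equation}\label{phinu}
\phi_\nu(y):=\frac{(\beta-1)\Pro(D>y)-\Pro(D\le y,\ \rho\ge\eq)}{F(0)},\qquad c_\nu(y):=\frac{\Pro_y(M=y)}{F(0)}.
\end{equation}
The function $\phi_\nu$ is bounded and non-increasing, with limit $-1$ at infinity. Also, $\Pro(T_1\ge\eq)\le c_\nu\le1$. Hence $\phi_\nu/c_\nu$ is bounded.

Let $u(x):=-\beta\E_x\int_{[0,\infty)}\ex^{-qt}\der R^0(t)=-\beta\E(I-x)^+$ be the expected NPV of never paying dividends.

\begin{prop}\label{rep}
There is a primitive $\Lambda$ of $\phi_\nu/c_\nu$ such that $u(x)=x+\E_x\Lambda(M)$ for all $x\ge0$. For each $b\ge0$, the function
\[
w_b(x):=x+\E_x\Lambda(M\wedge b)
\]
is Lipschitz, with $0\le w_b'\le\beta$ a.e.
\end{prop}
\begin{proof}
Let $B_j:=\{\rho_j<\eq,\ \uX(\rho_j)\ge-x\}$. On $B_j$ we have $Y=x+X$ up to $\rho_j$. The event $\{M=x+S\}$ is the disjoint union over $j$ of the events that $B_j$ occurs and $\rho_j$ is the last record date of $Y$ before $\eq$. So, for bounded measurable $f$,
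\begin{equation}\label{record}
\E_x[f(M);M=x+S]=F(0)\sum_{j\ge0}\E\big[(fc_\nu)(x+X(\rho_j));B_j\big].
\end{equation}
The sum converges because $\sum_j\Pro(\rho_j<\eq)=1/F(0)$.

Take any primitive $\Lambda$, and allow $b=\infty$. By \eqref{Y}, $M=\max\{x+S,M^0\}$, where $M^0$ does not depend on $x$. Fubini's theorem and \eqref{record} give, for a.e.\ $x$,
\[
w_b'(x)=1+\sum_{j\ge0}\E\big[F(0)\phi_\nu(x+X(\rho_j));\ B_j,\ x+X(\rho_j)\le b\big].
\]
On $B_j$, the quantity $F(0)\phi_\nu(x+X(\rho_j))$ is the conditional mean, given the past at $\rho_j$, of the following variable. It equals $\beta-1$ if $X$ goes below $-x$ before $\rho_{j+1}\wedge\eq$, it equals $0$ on $B_{j+1}$, and it equals $-1$ otherwise. At most one of these variables is non-zero, so $0\le w_b'\le\beta$.

For $b=\infty$ their sum is $\beta\uno_{\{I>x\}}-1$. Thus $w_\infty'=\beta\Pro(I>x)=u'$ a.e., and it remains to adjust the constant in $\Lambda$.
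\end{proof}

\subsection{Selection of the barriers and verification of optimality}

Let $b_\nu^*:=\inf\{y\ge0:\phi_\nu(y)\le0\}$, and define the cost of misplacing the barrier by
\[
G_\nu(y):=\Lambda(b^*_\nu)-\Lambda(y)=-\int_{b^*_\nu}^y\frac{\phi_\nu(z)}{c_\nu(z)}\der z .
\]
This function is non-increasing on $[0,b_\nu^*]$, is non-decreasing on $[b^*_\nu,\infty)$, and tends to infinity. For $\ell\ge0$, put
\[
A_\nu(\ell):=\max_{a\ge0}\E_a\big(\ell-G_\nu(M)\big)^+.
\]
Then $A_\nu$ is continuous and $A_\nu(0)=0$. The ratio $A_\nu(\ell)/\ell$ is non-decreasing and at least $\Pro(T_1\ge\eq)$. So for each $\alpha>0$ there is a unique $\ell>0$ with
\begin{equation}\label{scalar}
A_\nu(\ell)=\alpha .
\end{equation}
Let $b_2>b^*_\nu$ solve $G_\nu(b_2)=\ell$. By \eqref{restart}, the maximum in $A_\nu(\ell)$ is attained at some $b_1$ with $G_\nu(b_1)\le\ell$, and necessarily $b_1<b_2$. For $\alpha=0$ we take $\ell=0$ and $b_1=b_2=b_\nu^*$.

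\begin{teor}\label{exact}
For every integrable L\'evy process, every clock $\nu\neq\infty$ and every $\alpha\ge0$, the periodic $(b_1,b_2)$-barrier strategy is optimal and $v_{\alpha,\nu}=w_{b_2}$. Moreover,
\begin{equation}\label{sandwich}
\ell\,\Pro_x(M>b_2)\le\cP_\nu(\alpha)\le\ell\,\Pro_x(M>b_\nu^*).
\end{equation}
\end{teor}
\begin{proof}
Write $w=w_{b_2}$ and $f=(\ell-G_\nu)\uno_{[0,b_2]}$, so that $w(x)=x+\Lambda(b_2)+\E_xf(M)$. The negative part of $f$ is non-increasing, and $M$ is non-decreasing in the starting point. For $y\le x$ it follows that $\E_yf(M)-\E_xf(M)\le\E_yf^+(M)\le\alpha$. That is,
\begin{equation}\label{V1}
w(y)+x-y-\alpha\le w(x),\qquad 0\le y\le x.
\end{equation}
Equality holds when $y=b_1$ and $x\ge b_2$, since then $\E_yf(M)=\alpha$ and $\E_xf(M)=0$.

Next, $w(x)=u(x)+\E_x\chi(M)$, where $\chi(y):=\Lambda(y\wedge b_2)-\Lambda(y)$ is non-decreasing and vanishes on $[0,b_2]$. Removing the date $T_0$ from the maximum cannot increase $\chi(M)$, and does not change it if $x\le b_2$. (If no date is left, we read $\chi(M)$ as zero.) The Markov property at $T_1$ therefore gives
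\begin{equation}\label{V2}
\E_x\bigg[\ex^{-qT_1}w(Y(T_1))-\beta\int_{[0,T_1]}\ex^{-qt}\der R^0(t)\bigg]\le w(x),
\end{equation}
with equality for $x\le b_2$.

Take an admissible strategy. Let $U_n=U(T_n)$, and let $d_n$ be the dividend at $T_n$, net of the fixed cost. On $(T_n,T_{n+1}]$, the cumulative injections dominate those of the reflection started from $U_n$. Suppose that the excess at $T_{n+1}$ is $z$. Integration by parts shows that it has cost at least $\beta\ex^{-qT_{n+1}}z$, while it raises $w$ by at most $\beta z$. By \eqref{V1} and \eqref{V2},
\[
\E\bigg[\ex^{-qT_{n+1}}\big(w(U_{n+1})+d_{n+1}\big)-\beta\int_{(T_n,T_{n+1}]}\ex^{-qt}\der R(t)\bigg]\le\E\big[\ex^{-qT_n}w(U_n)\big].
\]
In the same way, $w(U_0)+d_0-\beta R(0)\le w(x)$. Summing over $n$ and using $w\ge w(0)$, we get $v_{\alpha,\nu}\le w$.

For the barrier strategy all these inequalities are equalities, and $U_n\in[0,b_2]$. The strategy is admissible, because its expected discounted injections are at most $\E[I]\sum_n\E\ex^{-qT_n}$. Hence it is optimal and has value $w$. Finally,
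\[
\cP_\nu(\alpha)=w_{b_\nu^*}(x)-w_{b_2}(x)=\E_x[G_\nu(M\wedge b_2);M>b_\nu^*],
\]
which gives \eqref{sandwich}.
\end{proof}

\begin{rem}
The same equalities show that $w_{b_2}$ is the expected NPV, without costs, of the periodic barrier at $b_2$. This is the identity of \cite{MP}. Also, \eqref{scalar} and \eqref{sandwich} give $\cP_\nu(\alpha)\le\alpha/\Pro(T_1\ge\eq)$. So for a fixed clock the price is at most linear in $\alpha$.
\end{rem}

\section{Frequent decision times}\label{S5}

We now let the mesh tend to zero, under Assumption \ref{A1}. The first two lemmas are proved in Appendices \ref{AppB} and \ref{AppC}.

\begin{lema}\label{limits}
As $h(\nu)\to0$, we have $S_\nu\to S_\infty$ in law, and
\[
\phi_\nu(y)\to\phi(y),\qquad c_\nu(y)\to c(y),\qquad \Pro_x(M_\nu>y)\to\Pro_x(M_\infty>y),
\]
locally uniformly in $y>0$. The three limits and $Q$ are continuous.
\end{lema}

\begin{lema}\label{llt}
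Under Assumption \ref{A2}, $\phi$ is continuously differentiable and each $\phi_\nu$ is absolutely continuous on $(0,\infty)$. For suitable versions of the derivatives, $\phi_\nu'\to\phi'$ locally uniformly as $h(\nu)\to0$.
\end{lema}

If $\beta$ is non-degenerate, the continuity of $Q$ gives
\begin{equation}\label{slope}
\phi(b^*+z)=-\lambda z+o(z)\qquad\text{as }z\to0 .
\end{equation}
Since each $\phi_\nu$ is monotone, Lemma \ref{limits} then shows that $b_\nu^*\to b^*$. The third lemma removes the capital injections from \eqref{scalar}.

\begin{lema}\label{local}
Let $\beta$ be non-degenerate. Along any sequence with $h(\nu)\to0$, $a\to b^*$ and $\Delta\downarrow0$,
\[
\E_af(M_\nu)=c^*\,\E f(a+S_\nu)+o(F_\nu(\Delta)),
\]
uniformly over measurable $f$ with $0\le f\le1$ that vanish on $(a+\Delta,\infty)$.
\end{lema}
\begin{proof}
Call a record date of $X$ or $Y$ \emph{late} if $X$ has gone below $-a$ by that date. By \eqref{record} and its analogue for $S_\nu$, with $x=a$ in $B_j$,
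\begin{align*}
\E_af(M_\nu)&=F_\nu(0)\sum_j\E\big[(fc_\nu)(a+X(\rho_j));B_j\big]+r_1,\\
\E f(a+S_\nu)&=F_\nu(0)\sum_j\E\big[f(a+X(\rho_j));B_j\big]+r_2 .
\end{align*}
Here $r_1$ and $r_2$ come from the events that the last record date before $\eq$, of $Y$ and of $X$ respectively, is late. The second line is at most $F_\nu(\Delta)$, and $c_\nu\to c^*$ uniformly on $[a,a+\Delta]$. So it is enough to bound $r_1$ and $r_2$.

Let $B$ be the event that $X$ goes below $-a$ before the first date at which $X>\Delta$. Outside $B$, every late record of $Y$ or $a+X$ exceeds $a+\Delta$ and contributes nothing. On $B$, restart at the first late record date, where the level is some $y\ge a$. The conditional contribution is $\E_yf(M_\nu)$ or $\E f(y+S_\nu)$. Both are at most $F_\nu(\Delta)$, since $M_\nu\ge y+S_\nu$. Hence $0\le r_i\le\Pro(B)F_\nu(\Delta)$.

By regularity, the first date at which $X>\Delta$ tends to zero in probability (Lemma \ref{passage}). Since $a\to b^*>0$, it follows that $\Pro(B)\to0$.
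\end{proof}

\section{The price of a small transaction cost}\label{S6}

Let $\delta_\nu(\alpha)$ be the unique solution of $\Theta_\nu(\delta)=2\alpha/\lambda$. By \eqref{th2},
\begin{equation}\label{delta}
\frac\lambda2\,\delta_\nu(\alpha)^2=\inf_{\Delta>0}\bigg\{\frac{\alpha}{F_\nu(\Delta)}+\frac\lambda2\Var(S_\nu\mid S_\nu\le\Delta)\bigg\}.
\end{equation}
The following theorem is therefore formula \eqref{intro}.

\begin{teor}\label{main}
Let $X$ be integrable and satisfy Assumption \ref{A1}. Let $\beta$ be non-degenerate and $0\le x<b^*$, and let $C,\lambda$ be as in \eqref{const}.
\begin{enumerate}
\item[(i)] As $\alpha\downarrow0$, $\ \cP_\infty(\alpha)\sim\frac12C\lambda\,\delta_\infty(\alpha)^2$.
\item[(ii)] Suppose that Assumption \ref{A2} also holds. Then, along any sequence of costs and clocks with $\alpha\downarrow0$ and $h(\nu)\to0$,
\[
\cP_\nu(\alpha)\sim\tfrac12C\lambda\,\delta_\nu(\alpha)^2\qquad\text{and}\qquad b_2-b_\nu^*\sim\delta_\nu(\alpha).
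\]
\end{enumerate}
\end{teor}

\begin{proof}
Consider a sequence with $\alpha\downarrow0$ and $h(\nu)\to0$, and write $\delta=\delta_\nu(\alpha)$. By \eqref{delta}, for each $\Delta>0$,
\[
2\alpha/\lambda\le\delta^2\le\frac{2\alpha}{\lambda F_\infty(\Delta)}+\Delta^2.
\]
Hence $\delta\to0$ and $\alpha^2=o(\delta^2)$. We first prove the conclusions of (ii) under the hypothesis that, for each fixed $t>0$,
\begin{equation}\label{quad}
G_\nu(b_\nu^*+z)=\frac{\lambda}{2c^*}z^2+o(\delta^2)\qquad\text{uniformly in }|z|\le t\delta .
\end{equation}

Fix $t>0$, and put $\ell_t=\lambda t^2\delta^2/(2c^*)$ and $f=(\ell_t-G_\nu)^+$. The function $G_\nu$ is monotone on each side of $b_\nu^*$. So, by \eqref{quad}, $f$ eventually vanishes outside $[b_\nu^*-2t\delta,b_\nu^*+2t\delta]$, and on this interval
\[
f(b^*_\nu+z)=\frac{\lambda}{2c^*}(t^2\delta^2-z^2)^++o(\delta^2).
\]
Apply Lemma \ref{local} to $f/\ell_t$ with $\Delta=4t\delta$. Uniformly in $|s|\le2t\delta$, we obtain
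\begin{equation}\label{key}
\E_{b_\nu^*-s}f(M_\nu)=\frac\lambda2\,\E\big(t^2\delta^2-(S_\nu-s)^2\big)^++o\big(\delta^2F_\nu(4t\delta)\big).
\end{equation}
The error is $o(\alpha)$, by \eqref{subadd} and \eqref{th1}. Maximizing over $s$ and using \eqref{restart}, we get
\[
A_\nu(\ell_t)=\tfrac\lambda2\Theta_\nu(t\delta)+o(\alpha).
\]
By Lemma \ref{theta}, the main term is at least $t^2\alpha$ if $t>1$, and at most $t^2\alpha$ if $t<1$. So the solution of \eqref{scalar} satisfies $\ell\sim\lambda\delta^2/(2c^*)$. Then \eqref{quad} gives $b_2-b_\nu^*\sim\delta$. By Lemma \ref{limits}, both probabilities in \eqref{sandwich} tend to $\Pro_x(M_\infty>b^*)$. This yields $\cP_\nu(\alpha)\sim\frac12C\lambda\delta^2$.

(ii) By Lemma \ref{llt}, $\phi_\nu$ is continuous on $(0,\infty)$, so $\phi_\nu(b_\nu^*)=0$. The same lemma and \eqref{slope} give $\phi_\nu(b_\nu^*+z)=-(\lambda+o(1))z$ uniformly in $|z|\le t\delta$. On this range $c_\nu(b_\nu^*+z)\to c^*$ uniformly. Integration gives \eqref{quad}.

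(i) Let $G(y):=-\int_{b^*}^y\phi(z)/c(z)\,\der z$. By \eqref{slope}, $G(b^*+z)\sim\lambda z^2/(2c^*)$ as $z\to0$. Fix $\alpha$ and let $h(\nu)\to0$. Lemmas \ref{conv}, \ref{theta} and \ref{limits} show that
\[
\cP_\nu(\alpha)-\cP_\infty(\alpha),\qquad \delta_\nu(\alpha)^2-\delta_\infty(\alpha)^2,\qquad \sup_{|z|\le b^*/2}|G_\nu(b_\nu^*+z)-G(b^*+z)|
\]
all tend to zero. For each $\alpha$, choose a clock of mesh at most $\alpha$ for which all three are at most $\alpha^2$ in absolute value. Along these clocks \eqref{quad} holds, and the first part of the proof gives (i).
\end{proof}

The proof also locates the lower barrier in case (ii). Relation \eqref{key} with $t=1$ remains true for $f=(\ell-G_\nu)^+$, and $G_\nu(b_1)\le\ell$. Hence $s_1:=b_\nu^*-b_1$ satisfies
\begin{equation}\label{target}
|s_1|\le(1+o(1))\delta\qquad\text{and}\qquad\E\big(\delta^2-(S_\nu-s_1)^2\big)^+\sim\Theta_\nu(\delta).
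\end{equation}

\subsection{Unrestricted payments}

We recall some facts from \cite[Chapter VI]{Ber}. Let $\kappa$ be the Laplace exponent of the ascending ladder process of $X$. For $\xi\ge0$,
\begin{equation}\label{WH}
\E\ex^{-\xi S_\infty}=\frac{\kappa(q,0)}{\kappa(q,\xi)}=\exp\bigg(-\int_0^\infty\ex^{-qt}\,\E\big[1-\ex^{-\xi X(t)^+}\big]\frac{\der t}{t}\bigg).
\end{equation}
If $\mathsf d\ge0$ is the drift of the ladder height and $\Pi_+$ is the L\'evy measure of the ladder process, then
\begin{equation}\label{LK}
\kappa(q,\xi)-\kappa(q,0)=\mathsf d\xi+\int\ex^{-qt}(1-\ex^{-\xi z})\,\Pi_+(\der t,\der z).
\end{equation}
The process $X$ \emph{creeps upwards}, meaning that it can pass a positive level without overshoot, if and only if $\mathsf d>0$. In that case we put $f_0:=\kappa(q,0)/\mathsf d$.

\begin{coro}\label{cont}
Under the assumptions of Theorem \ref{main}(i), the following hold as $\alpha\downarrow0$.
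\begin{enumerate}
\item[(i)] If $F_\infty$ is regularly varying at $0$ with index $\gamma\in[0,1]$, then $\delta=\delta_\infty(\alpha)$ satisfies
\[
\frac{(1+\gamma)^\gamma}{2+\gamma}\,\delta^2F_\infty(\delta)\sim\frac\alpha\lambda,
\]
and $\cP_\infty$ is regularly varying with index $2/(2+\gamma)$.
\item[(ii)] If $X$ creeps upwards, then $\cP_\infty(\alpha)\sim\frac12C\lambda\,\big(3\alpha/(2\lambda f_0)\big)^{2/3}$. Otherwise $\cP_\infty(\alpha)=o(\alpha^{2/3})$. In both cases $\cP_\infty(\alpha)/\alpha\to\infty$.
\end{enumerate}
\end{coro}
\begin{proof}
(i) The measures $F_\infty(\delta\,\der z)/F_\infty(\delta)$ converge vaguely to the measure on $[0,\infty)$ that gives mass $z^\gamma$ to $[0,z]$. The functions $z\mapsto(1-(z-s)^2)^+$, $|s|\le1$, are equicontinuous. So $\Theta_\infty(\delta)/(\delta^2F_\infty(\delta))$ tends to the corresponding maximum for the limit measure. As in \eqref{th2}, this maximum is
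\[
\max_{\Delta>0}\ \Delta^\gamma\bigg[1-\frac{\gamma\Delta^2}{(1+\gamma)^2(2+\gamma)}\bigg]=\frac{2(1+\gamma)^\gamma}{2+\gamma},
\]
attained at $\Delta=1+\gamma$ and $s=\gamma$. Inverting $\Theta_\infty$ gives both claims.

(ii) By \eqref{LK}, $\kappa(q,\xi)/\xi\to\mathsf d$. If $\mathsf d>0$, Karamata's Tauberian theorem gives $F_\infty(z)\sim f_0z$, and we apply (i) with $\gamma=1$. In general, \eqref{subadd} gives
\begin{equation}\label{lap}
\E\ex^{-S_\infty/\delta}\le\sum_{j\ge0}\ex^{-j}F_\infty(\delta)\le2F_\infty(\delta).
\end{equation}
So if $\mathsf d=0$, then $F_\infty(\delta)/\delta\to\infty$, and \eqref{th1} yields $\delta^3=o(\alpha)$. Finally, $F_\infty(0)=0$ by regularity, so \eqref{th1} also yields $\alpha=o(\delta^2)$.
\end{proof}

\subsection{Poissonian decision times}

We write $f\asymp g$ when $f/g$ stays bounded away from zero and infinity.

\begin{coro}\label{poisson}
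Under the assumptions of Theorem \ref{main}(ii), let $\alpha\downarrow0$ and $r\to\infty$ in any manner.
\begin{enumerate}
\item[(i)] We have
\[
\cP_r(\alpha)\asymp\min\bigg\{C\alpha\,\frac{\kappa(q+r,0)}{\kappa(q,0)},\ \cP_\infty(\alpha)\bigg\}.
\]
The two sides are asymptotically equivalent if the ratio of the two terms in the minimum tends to $0$ or to $\infty$.
\item[(ii)] Suppose that $X$ creeps upwards. Put $\varepsilon:=\mathsf d/\kappa(q+r,0)$, and let $\delta>0$ solve
\begin{equation}\label{curve}
\delta^3+(\delta^2+\varepsilon^2)^{3/2}-\varepsilon^3=\frac{3\alpha}{\lambda f_0}.
\end{equation}
Then
\[
\cP_r(\alpha)\sim\tfrac12C\lambda\delta^2,\qquad b_2-b_r^*\sim\delta,\qquad b_r^*-b_1=\sqrt{\delta^2+\varepsilon^2}-\varepsilon+o(\delta).
\]
\end{enumerate}
\end{coro}
\begin{proof}
Spitzer's identity for the killed random walk $X(T_n)$ reads
\[
\E\ex^{-\xi S_r}=\exp\bigg(-\sum_{n\ge1}\frac1n\E\big[\ex^{-qT_n}(1-\ex^{-\xi X(T_n)^+})\big]\bigg).
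\]
For Poisson dates, $\sum_nn^{-1}\Pro(T_n\in\der t)=(1-\ex^{-rt})\der t/t$. By \eqref{WH},
\begin{equation}\label{PWH}
\E\ex^{-\xi S_r}=\frac{\kappa(q,0)\kappa(q+r,\xi)}{\kappa(q,\xi)\kappa(q+r,0)}=\E\ex^{-\xi S_\infty}+\frac{\kappa(q,0)}{\kappa(q+r,0)}\cdot\frac{\kappa(q+r,\xi)-\kappa(q+r,0)}{\kappa(q,\xi)}.
\end{equation}
By \eqref{LK}, the last fraction lies between $\mathsf d\xi/\kappa(q,\xi)$ and $1$. For fixed $r$ it tends to $1$ as $\xi\to\infty$, because $\kappa(q+r,\xi)\ge\kappa(q,\xi)\to\infty$. Hence $F_r(0)=\kappa(q,0)/\kappa(q+r,0)$.

(i) We have $F_r\ge\max\{F_\infty,F_r(0)\}$. So \eqref{PWH} with $\xi=1/\delta$ and \eqref{lap} give, for all $\delta>0$,
\[
\int_0^{2\delta}(F_r-F_\infty)\der z\le\ex^2\delta F_r(0),\qquad \int_0^{2\delta}(F_r-F_r(0))\der z\le2\ex^2\delta F_\infty(\delta).
\]
For $f(z)=(\delta^2-(z-s)^2)^+$ with $|s|\le\delta$, we have $\E f(S_\nu)=-\int_0^{2\delta}f'F_\nu\,\der z$ and $|f'|\le2\delta$. Put $\Theta^0(\delta):=\delta^2F_r(0)$. With \eqref{th1}, we conclude that for an absolute constant $K_0$,
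\begin{equation}\label{maxmin}
\big|\Theta_r-\max\{\Theta^0,\Theta_\infty\}\big|\le K_0\min\{\Theta^0,\Theta_\infty\},\qquad\Theta_r\ge\tfrac34\max\{\Theta^0,\Theta_\infty\}.
\end{equation}

Let $\delta^0$ solve $\Theta^0(\delta^0)=2\alpha/\lambda$, and put $\delta_*=\min\{\delta^0,\delta_\infty(\alpha)\}$. At $\delta_*$ the maximum in \eqref{maxmin} equals $2\alpha/\lambda$. So $\Theta_r(\delta_*)\asymp\alpha$, and Lemma \ref{theta} gives $\delta_r(\alpha)\asymp\delta_*$. If $\delta^0/\delta_\infty(\alpha)$ tends to $0$ or to $\infty$, the minimum in \eqref{maxmin} is $o(\alpha)$ at $\delta_*$, and then $\delta_r(\alpha)\sim\delta_*$. Since $\frac12C\lambda(\delta^0)^2=C\alpha/F_r(0)$, the claim follows from Theorem \ref{main}.

(ii) For the moment write $\delta=\delta_r(\alpha)$. We have $F_r(0)=f_0\varepsilon$. So \eqref{PWH} gives $\E\ex^{-\xi S_r}\sim f_0(\xi^{-1}+\varepsilon)$ as $\xi\to\infty$, uniformly in $r$. Pass to a subsequence along which $\varepsilon/(\varepsilon+\delta)\to p\in[0,1]$. By the continuity theorem for Laplace transforms, $F_r(\delta\,\der z)/(f_0(\varepsilon+\delta))$ converges vaguely to the sum of an atom of mass $p$ at zero and $(1-p)\,\der z$. Uniformly in $|s|\le\delta$, it follows that
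\[
\E\big(\delta^2-(S_r-s)^2\big)^+=f_0\Big[\varepsilon(\delta^2-s^2)+\tfrac23\delta^3+\delta^2s-\tfrac13s^3\Big]+o\big(\delta^2(\varepsilon+\delta)\big).
\]
The bracket is maximal at $s=\sqrt{\delta^2+\varepsilon^2}-\varepsilon$, where it equals $2/3$ times the left side of \eqref{curve}. This maximum is of order $\delta^2(\varepsilon+\delta)$, and its ratio to $\delta^2$ is non-decreasing in $\delta$. Hence $\delta_r(\alpha)$ is asymptotic to the root of \eqref{curve}, and Theorem \ref{main} gives the first two claims. For every $p$, the rescaled limit of the bracket has a unique maximizer in $[-1,1]$. The third claim therefore follows from \eqref{target}.
\end{proof}

\begin{rem}
\begin{enumerate}
\item[(i)] In the spectrally negative model of \cite{MP}, $\kappa(q,\xi)=\Phi(q)+\xi$, where $\Phi$ is the right inverse of the Laplace exponent. Under the assumptions of Corollary \ref{poisson}, equation \eqref{curve} then applies with $f_0=\Phi(q)$ and $\varepsilon=1/\Phi(q+r)$. If $\alpha\Phi(q+r)^3\to0$, the price is linear in $\alpha$ and, to leading order, the band lies above $b_r^*$. If $\alpha\Phi(q+r)^3\to\infty$, the price is of order $\alpha^{2/3}$ and the band is asymptotically centred at $b_r^*$.
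\item[(ii)] Let $X$ be strictly stable with index $\eta\in(1,2)$ and $\varrho=\Pro(X(1)>0)$. By Remark \ref{examples} and Lemma \ref{nondeg}, all our assumptions hold for every $\beta>1$. Here $\kappa(q,0)$ is proportional to $q^\varrho$, and $\kappa(q,\xi)$ is asymptotically proportional to $\xi^{\eta\varrho}$. Thus, as $\alpha\downarrow0$ and $r\to\infty$,
\[
\cP_\infty(\alpha)\asymp\alpha^{2/(2+\eta\varrho)},\qquad \cP_r(\alpha)\asymp\min\big\{\alpha r^\varrho,\ \alpha^{2/(2+\eta\varrho)}\big\}.
\]
Since $\eta\varrho$ ranges over $[\eta-1,1]$, every exponent in $[2/3,1)$ occurs.
\end{enumerate}
\end{rem}

\appendix

\section{Path properties and proof of Lemma \ref{nondeg}(i)}\label{AppA}

Say that a sequence of sets of dates \emph{becomes dense} if every open subinterval of $(0,\infty)$ eventually contains one of their dates. Let $h(\nu_n)\to0$, and put the clocks on one probability space, independent of $(X,\eq)$. The mean wait from a fixed time to the next date tends to zero. So every subsequence has a further subsequence along which the dates a.s.\ become dense, and we may assume this when computing limits of expectations. The same applies to clocks started with arbitrary ages, since their first wait also has mean at most $h(\nu_n)$.

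\begin{lema}\label{passage}
Let $Z$ be $X$ or $Y$, let $s$ be a stopping time of $X$, and let $y$ be a level known at time $s$. Put $\tau=\inf\{t\ge s:Z(t)>y\}$. Almost surely, the following holds for all $y_n\to y$ and all sets of dates that become dense. The first date $t_n\ge s$ at which $Z>y_n$ converges to $\tau$, and $Z(t_n)\to Z(\tau)$ if $\tau<\infty$. Also, $\Pro(s<\eq,\ \sup_{[s,\eq]}Z=y)=0$.
\end{lema}
\begin{proof}
Let $\tau_m$ be the first passage time above $y-1/m$ after $s$, and let $\tilde\tau=\lim_m\tau_m\le\tau$. If $\tilde\tau<\infty$, quasi-left-continuity gives $Z(\tilde\tau)=\lim_mZ(\tau_m)\ge y$. Regularity and the strong Markov property then give $\tau=\tilde\tau$. This proves the last claim, since the event in question forces $\tilde\tau\le\eq\le\tau$.

For each $m$ we eventually have $t_n\ge\tau_m$. By right-continuity, there are intervals arbitrarily close to $\tau$ on which $\inf Z>y$. Hence $t_n\to\tau$. Finally, either $\tau_m=\tau$ for some $m$, so that $t_n\ge\tau$ eventually, or $Z$ is continuous at $\tau$. In both cases $Z(t_n)\to Z(\tau)$.
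\end{proof}

The last claim of the lemma, with $s$ rational and $y=\oX(s)$, shows that $\og$ is unique. By regularity, $X$ immediately exceeds its initial value and its value after any jump. Hence
\begin{equation}\label{top}
\og>0\qquad\text{and}\qquad X(\og-)=\oX(\eq).
\end{equation}
By time reversal, the infimum over $[0,\eq]$ is reached at a unique time $\ug<\eq$, and $X(\ug)=-I$.

\begin{proof}[Proof of Lemma \ref{nondeg}(i)]
The function $H$ is the tail of $D^*:=\sup_{t\le\eq}(\oX-X)(t)$. On $\{D^*>0\}$, this supremum is reached as a value or a left limit at some time $t_0$. At least one of the following two cases occurs.

(a) We have $(\oX-X)(t_0-)>0$. Then there are rationals $s<s'<\eq$ such that $D^*=\oX(s)-\inf_{[s',\eq]}X$. On $\{\eq>s'\}$, the right side is the sum of $X(s)-X(s')$ and an independent variable. So it has an absolutely continuous law if every $X(t)$, $t>0$, does. This is so when $\sigma>0$, and when $\Pi$ is infinite and absolutely continuous \cite[Theorem 27.7]{Sato}.

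(b) There is a negative jump at some time $t$ with $D^*=(\oX-X)(t-)+X(t-)-X(t)$. If $\Pi$ is absolutely continuous, the compensation formula shows that a.s.\ no such value lies in a given null set.

If $\sigma>0$, the set $\{t:X(t)=\oX(t)\}$ has measure zero, so no jump starts from the supremum and (a) always occurs. If $\sigma=0$ and $\Pi$ is finite, regularity forces a positive drift and (b) always occurs. In the remaining case both arguments apply. So $H$ is absolutely continuous.

Let $N$ be the set of points at which $H$ has no finite non-zero derivative. Then $H(N)$ has Lebesgue measure at most $\int_N|H'|=0$. Every value $1/\beta\in(0,H(0+))$ is attained by $H$, and those outside $H(N)$ give non-degenerate $\beta$.
\end{proof}

\section{Proof of Lemma \ref{limits}}\label{AppB}

Let $h(\nu_n)\to0$ and $y_n\to y>0$, and write $n$ for $\nu_n$ in subscripts. We prove convergence at the points $y_n$. As the sequences are arbitrary, this gives both local uniform convergence and continuity of the limits.

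Put $\oX_\nu(t):=\max_{T_j\le t}X(T_j)$. Then $\oX_n\le\oX$, and $\oX_n(t)\to\oX(t)$ at every continuity point of $X$. In particular, $S_n\to S_\infty$. The convergence of $\Pro_x(M_n>y_n)$ follows from Lemma \ref{passage}.

\medskip\noindent\emph{Convergence of $\phi_\nu$.}
Cut the path of $X$ on $[0,\eq]$ at its record dates. The pieces can be viewed as an i.i.d.\ sequence, stopped at the first piece that contains $\eq$. Call a piece \emph{terminal} if its depth exceeds $y$ or it contains $\eq$. Let $\theta_\nu(y):=\inf\{t:\oX_\nu(t)-X(t)>y\}$, and let $\zeta_\nu(y)$ be the first record date after $\theta_\nu(y)$. The first terminal piece has depth greater than $y$ exactly when $\theta_\nu(y)<\eq$. It contains $\eq$ exactly when $\zeta_\nu(y)\ge\eq$. Thus
\[
Q_\nu(y):=\Pro(\zeta_\nu(y)\ge\eq)=F_\nu(0)/\Pro(\text{a piece is terminal}).
\]
Let $V_j$ be the values of a bounded functional on the successive pieces, and let $J$ be the index of the first terminal piece. Wald's identity gives
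\begin{equation}\label{wald}
\frac{\E V_1}{F_\nu(0)}=\frac1{Q_\nu(y)}\,\E\sum_{j\le J}V_j .
\end{equation}
Applied to \eqref{phinu}, this yields $\phi_\nu(y)=[\beta\Pro(\theta_\nu(y)<\eq)-1]/Q_\nu(y)$. It is therefore enough to show that $\theta_n:=\theta_n(y_n)\to\theta:=\theta(y)$ and $\zeta_n(y_n)\to\zeta(y)$ a.s.

Since $\theta(\cdot)$ is monotone and $H=\E\ex^{-q\theta(\cdot)}$ is continuous, we have $\theta_n\ge\theta(y_n)\to\theta$ a.s. We may assume that $\theta<\infty$. Arbitrarily soon after $\theta$ there are continuity points of $X$ at which $\oX-X>y$. Hence $\theta_n\to\theta$.

Now $X(\theta)\le\oX(\theta)-y$. So $\oX$ is continuous at $\theta$, and $\oX_n(\theta_n)\to\oX(\theta)$. If $\theta_n<\theta$ infinitely often, then also $X(\theta-)\le\oX(\theta)-y$. In either case, for large $n$, we have $X\le\oX(\theta)-y/2$ between $\theta_n$ and $\theta$. Then $\zeta_n(y_n)$ is the first date after $\theta$ at which $X>\oX_n(\theta_n)$, and Lemma \ref{passage} gives $\zeta_n(y_n)\to\zeta(y)$. In particular, $Q_n(y_n)\to Q(y)$.

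\medskip\noindent\emph{Convergence of $c_\nu$.}
By \eqref{Y}, $c_\nu(y)$ is the conditional probability, given $S_\nu=0$, that $X-\uX\le y$ at all dates before $\eq$. The last piece has the law of a path conditioned on $S_\nu=0$. Let $\og_\nu$ be the last record date before $\eq$. Then $c_\nu(y)=\Pro(\Gamma_\nu\le y)$, where
\[
\Gamma_\nu:=\max_{\og_\nu\le T_j<\eq}\Big[X(T_j)-\inf_{[\og_\nu,T_j]}X\Big].
\]
Since $X(\og_n)=S_n\to S_\infty$ and $\og$ is unique, we have $\og_n\to\og$.

Let $\Gamma(s)$ be the largest rise of $X$ on $[s,\eq]$. This function is right-continuous. By \eqref{top}, $\Gamma(s)=\max\{\Gamma,o(1)\}$ as $s\uparrow\og$. We have $\Gamma_n\le\Gamma(\og_n)$, and $\liminf_n\Gamma_n\ge\Gamma(s)$ for every $s\in(\og,\eq)$. So $\Gamma_n\to\Gamma$.

If $\Gamma=y$, then $\Gamma(s)=y$ for some rational $s<\eq$. This has probability zero, by the last claim of Lemma \ref{passage} applied to the reflected process started afresh at $s$. Hence $c_n(y_n)\to c(y)$.\qed

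\section{Proofs of Lemmas \ref{llt} and \ref{nondeg}(ii)}\label{AppC}

\begin{proof}[Proof of Lemma \ref{llt}]
We keep the notation of Appendix \ref{AppB}, and let $K(y):=\Pro(I\le y)$, which is positive for $y>0$. We first find the density of $D$ on the event that the first piece contains the overall infimum. We then recover $\phi_\nu'$ by reweighting.

\medskip\noindent\emph{Step 1: the density of $D$ on $\{I=D\}$.}
On $\{\rho\ge\eq\}$ we have $I=D$. On $\{\rho<\eq\}$ we have $I=\max\{D,I'-X(\rho)\}$, where $I'$ is a copy of $I$ independent of the first piece. Subtracting the contribution of $\{I>D\}$ from the law of $I$, we find on $(0,\infty)$ that
\begin{equation}\label{m}
\Pro(I\in\der y,\ I=D)=F_\nu(0)m_\nu(y)\,\der y,
\end{equation}
where $F_\nu(0)m_\nu(y):=\E[k(y)-k(y+X(\rho))\uno_{\{D\le y,\ \rho<\eq\}}]$. Put $\psi_y(z):=k(y)-k(y+z)$. By \eqref{wald},
\begin{equation}\label{m2}
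Q_\nu(y)m_\nu(y)=k(y)+\E\sum_i\psi_y(z_i),
\end{equation}
where the $z_i$ are the jumps of $\oX_\nu$ before $\theta_\nu(y)\wedge\eq$.

We pass to the limit along $(\nu_n,y_n)$. By Assumption \ref{A2}, $|\psi_{y_n}(z)|$ is at most a constant times $z$, and $\psi_{y_n}(z)=-k'(y_n)z+o(z)$ as $z\downarrow0$, both uniformly in $n$. By Appendix \ref{AppB}, $\sum_iz_i\to\oX(\theta\wedge\eq)$.

Each $z_i$ is at most the increment of $X$ between two consecutive dates. So, for large $n$, those $z_i$ that exceed a fixed positive size can only come from gaps containing one of finitely many jump times $t$ of $X$. Across such a gap, $\oX_n$ moves from $\oX(t-)+o(1)$ to $\oX(t)+o(1)$. Also, $\oX$ does not jump at $\theta\wedge\eq$. With $z(t):=\oX(t)-\oX(t-)$, it follows that
\[
\sum_i\psi_{y_n}(z_i)\longrightarrow-k'(y)\oX(\theta\wedge\eq)+\sum_{t<\theta\wedge\eq}\big[\psi_y(z(t))+k'(y)z(t)\big]\qquad\text{a.s.}
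\]
The left side is dominated by a constant times $\oX(\eq)$. Since $Q_n(y_n)\to Q(y)>0$, we conclude that $m_n(y_n)$ tends to a finite limit $m(y)$ which does not depend on the sequences.

\medskip\noindent\emph{Step 2: reweighting.}
By \eqref{phinu},
\[
-F_\nu(0)\,\phi_\nu(\der y)=\beta\,\Pro(D\in\der y,\ \rho\ge\eq)+(\beta-1)\,\Pro(D\in\der y,\ \rho<\eq).
\]
On $\{\rho<\eq\}$, the conditional probability of $\{I=D\}$ given the first piece is $K(D+X(\rho))$. Hence, on $(0,\infty)$,
\begin{equation}\label{weight}
-F_\nu(0)\,\phi_\nu(\der y)=\E[\Omega;\ I\in\der y,\ I=D],\qquad\Omega:=\beta\uno_{\{\rho\ge\eq\}}+\frac{\beta-1}{K(I+X(\rho))}\uno_{\{\rho<\eq\}}.
\end{equation}

We now use the splitting theorem at the infimum (\cite{GP}; \cite[Lemma VI.6]{Ber}). It states that the killed process
\[
X^\uparrow(t):=X(\ug+t)+I,\qquad0\le t<\eq-\ug,
\]
is independent of $\{X(t):t\le\ug\}$. Let $\mathcal G$ be generated by the latter path and by the dates up to $\ug$. Up to a null set, $\{I=D>0\}=\{I>0,\ \ug<\rho\}$, and this event belongs to $\mathcal G$. On it, $\rho$ is the first date after $\ug$ at which $X+I$ exceeds $I$, and $I+X(\rho)=X^\uparrow(\rho-\ug)$ if $\rho<\eq$.

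Given $\mathcal G$, the dates after $\ug$ form a clock of law $\nu$ started at a $\mathcal G$-measurable age $a$, and this clock is independent of $X^\uparrow$. So on $\{I=D>0\}$ we have $\E[\Omega\mid\mathcal G]=\omega_\nu(I,a)$, where
\[
\omega_\nu(y,a):=\E\bigg[\beta\uno_{\{t_y=\infty\}}+\frac{\beta-1}{K(X^\uparrow(t_y))}\uno_{\{t_y<\infty\}}\bigg].
\]
Here $t_y$ is the first date, of an independent clock of age $a$, at which $X^\uparrow$ is alive and above $y$. Define $\omega(y)\ge\beta-1$ by the same formula, with the first passage time of $X^\uparrow$ above $y$ in place of $t_y$.

We claim that $\omega_n(y_n,a_n)\to\omega(y)$ for arbitrary ages $a_n$. Indeed, $X^\uparrow(t)=(X-\uX)(\ug+t)$, and this process is right-continuous and starts from zero. So its first passage above $y$ is the first passage of $X-\uX$ above $y$ after some rational time. Lemma \ref{passage} holds for all rational starting times at once, and a.s.\ none of these passage times equals $\eq$. The claim follows by bounded convergence.

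By \eqref{m} and \eqref{weight}, $\phi_\nu$ is absolutely continuous on $(0,\infty)$, and $-\phi_\nu'(y)$ can be taken to be $m_\nu(y)$ times an average of $\omega_\nu(y,a)$ over $a$. Hence $\phi_n'(y_n)\to-m(y)\omega(y)$. As the sequences are arbitrary, the limit is continuous and the convergence is locally uniform. Since $\phi_\nu\to\phi$, the limit is $\phi'$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{nondeg}(ii)]
Since $H(0+)>0$, the process $X$ is not a subordinator, so $I$ is unbounded. As $k$ is non-increasing, it is therefore positive, and $\psi_y\ge0$. Then \eqref{m2} gives $m\ge k$, and so $\phi'=-m\omega\le-(\beta-1)k<0$.

The function $H$ is continuous and vanishes at infinity, so $\beta H(b^*)=1$ for some $b^*>0$. Finally, $\beta H-1=\phi Q$, where $Q$ is continuous and $\phi(b^*)=0$. Hence $H$ is differentiable at $b^*$, with $\beta H'(b^*)=\phi'(b^*)Q(b^*)<0$.
\end{proof}

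\end{document}
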